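# The Limit of Downward Information Flow: A Direct-Sum Theorem, up to Logarithms, for Bayesian Optimization of Additive Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical methods such as Bidirectional Information Flow (BIF) train many child Gaussian processes (GPs) from observations of their sum. We bound how much any such method can save. Let the children be independent GPs on grids of at most $N$ points, with arbitrary means and arbitrary kernels of variance at most one. We show that the $T$ queries of any parent algorithm can be divided into shares $n_s$ with the following property. Child $s$, optimized alone with an expected $O((n_s+1)\log^6(N/\delta))$ noise-free queries, attains the Bayesian simple regret it had in the hierarchy, plus at most $\delta$. The overhead does not depend on the number of children. The theorem holds even when the parent makes arbitrary adaptive linear measurements. For identically distributed children, it is tight up to the overhead when the parent is noise-free, and at any fixed noise level as the number of children grows. We also construct hierarchies that save a polynomial factor if the comparison queries are noisy, if the children are not Gaussian, or if the task is integration.

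## 1 Introduction

Suppose an objective is a sum of $m$ subtasks and an experiment reveals only the total. Every experiment touches every subtask. One might therefore hope that $T$ experiments are worth far more than $T/m$ experiments per subtask.

BIF, due to Guerra et al. [1], is designed around this hope. It splits each parent response among child GPs so that they all learn together, and its analysis bounds the parent's regret in terms of child-level errors. This leaves open how much the best possible downward pathway could achieve.

Counting measurements does not answer the question. As we show below, $2m$ aggregate queries can give each of $m$ children the exact sum of $\sqrt m$ of its values. A child working alone would need order $\sqrt m$ queries for that number. Nevertheless, this power is of little use for optimizing Gaussian children.

Our contributions are: **(1) a direct-sum lower bound** for independent GP children on finite grids, under which joint optimization saves at most a polylogarithmic factor over separate noise-free optimization; **(2) a compression theorem**, which simulates adaptive Gaussian linear measurements by point evaluations, at the price of a uniformly small change in the objective; and **(3) three counterexamples** showing which hypotheses the lower bound needs.

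## 2 Related Work

Regret upper bounds for additive GPs go back to Kandasamy et al. [2]. Lower bounds are known for additive Hölder classes [3] and for smooth one-dimensional GP priors [4]. Ma and Scarlett [5] recently treated general kernels, in the worst case over a ball of the reproducing kernel Hilbert space (RKHS). These lower bounds rely on observation noise. Ours applies to each prior individually, holds without noise, and compares the hierarchy with the optimal algorithm for one child. We know of no earlier direct-sum theorem for general GP priors under aggregate feedback.

Direct-sum theorems are well developed in query complexity [6, 7, 8], where a query typically addresses one instance. The closest analogue in which a query mixes instances concerns parity decision trees [9]. There the single-instance algorithm may also use parities, whereas ours is restricted to point evaluations. Function values are known to compete with linear measurements for $L_2$ approximation [10, 11]. Corollary 2 gives such a comparison for adaptive optimization.

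Our proof follows the plan of dividing information among instances and then compressing [12]. It borrows the two-martingale decomposition of Lyons and Zheng [13], the weight updates of online set cover [14], and ideas from spectral sparsification and online row sampling [15, 16]. The counterexamples adapt the disjoint recovery sets of private information retrieval codes [17].

## 3 Methodology

**Optimization Problem.** Child $s\in\{1,\dots,m\}$ is a function $f_s$ on a grid $\mathcal X_s$. An *aggregate query* chooses $(x_1,\dots,x_m)$ and returns $\sum_s f_s(x_s)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$. The parent finally recommends $(\hat x_1,\dots,\hat x_m)$. The regret of child $s$ is
$$r_s=\mathbb E\big[\max_x f_s(x)-f_s(\hat x_s)\big].$$
Algorithms may be adaptive and randomized, and may know the priors. An algorithm stops after a bounded number of queries. Its *cost* is the expected number.

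**Private Queries.** A *private query* to a child returns $f_s(x)-f_s(x')$ for a chosen pair of points. It is noise-free unless stated otherwise. Two ordinary evaluations of the child implement it, as do two noise-free aggregate queries. A *private algorithm* uses only these queries.

**Gaussian Protocols.** Let $\vartheta$ be a standard Gaussian vector in a Euclidean space $E$. A *Gaussian protocol* has an independent random seed and runs for a fixed number of rounds. In round $t$ it chooses $a_t\in E$ from the seed and earlier responses, and receives
$$y_t=\langle a_t,\vartheta\rangle+\xi_t,\qquad \xi_t\sim\mathcal N(0,1)\text{ independent}.$$
Its *transcript* consists of the seed and the responses. Its *information* is
$$\Gamma=\log\det\Big(I+\sum_t a_ta_t^\top\Big).$$

Throughout, $C$ denotes an absolute constant.

## 4 Theoretical Analysis

**Assumption 1 (Gaussian Children).** The children are independent, with $f_s\sim\mathcal{GP}(\mu_s,k_s)$.

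**Assumption 2 (Finite Grids and Bounded Variance).** For some $N\ge2$ and all $s$ and $x$, we have $|\mathcal X_s|\le N$ and $k_s(x,x)\le1$.

Fix $\delta\in(0,1/2]$ and write $L=\log(N/\delta)$.

**Theorem 1 (Direct Sum).** *Under Assumptions 1 and 2, consider a parent algorithm of cost $T$ with child regrets $r_s$. Its queries may be aggregate queries at any noise level, or arbitrary linear functionals of $(f_1,\dots,f_m)$. Then there are numbers $n_s\ge0$ with $\sum_s n_s\le T$ such that each child $s$ has a private algorithm with*
$$\text{cost}\le CL^6(n_s+1)\qquad\text{and}\qquad\text{regret}\le r_s+\delta .$$

For identically distributed children and $r>0$, let $Q(r)$ be the infimum of the costs of private algorithms with regret at most $r$. Let $Q_m(r,\sigma)$ be the corresponding infimum for aggregate algorithms with $\frac1m\sum_s r_s\le r$.

**Corollary 1 (Cost of a Hierarchy).** *Under Assumptions 1 and 2 with identically distributed children, for all $m$ and $\sigma$,*
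$$Q_m(r,\sigma)\ge m\Big(\frac{Q(r+\delta)}{CL^6}-1\Big).$$
*Conversely, $Q_m(r,0)\le2mQ(r)$. For a fixed prior and fixed $\sigma$,*
$$\limsup_{m\to\infty}\frac{Q_m(r+\delta,\sigma)}{m}\le2Q(r).$$

The case $m=1$ of Theorem 1 is of separate interest.

**Corollary 2 (Point Evaluations Suffice).** *For one GP satisfying Assumption 2, any regret attainable with $n$ adaptive linear measurements is attainable, up to an additive $\delta$, with an expected $CL^6(n+1)$ noise-free point evaluations.*

Theorem 1 covers BIF on additive objectives with any acquisition function, kernel update or credit-assignment rule. Its initial child observations count toward $T$. The overhead involves $\log N$, although the parent's search space can have $N^m$ points. Treating the $t$-th query as a recommendation also gives a lower bound on each term of the cumulative regret.

The main tool is the following theorem.

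**Theorem 2 (Compression).** *Let $u(x)\in E$ be at most $N$ vectors of norm at most one, with $N\ge2$. Let $\alpha\in(0,1]$ and $\beta\in(0,1/2]$. For every Gaussian protocol there is a simulator that queries values $\langle\theta,u(x)\rangle$ of a standard Gaussian $\theta\in E$ and outputs a transcript. There is a random vector $\vartheta$ on the same probability space such that:*

1. *the pair ($\vartheta$, transcript) has exactly the same law as in the protocol;*
2. *$\max_x|\langle\vartheta-\theta,u(x)\rangle|\le\alpha$ with probability at least $1-\beta$;*
3. *the simulator makes at most $2+C\alpha^{-2}\log^3(N/\beta)\,\Gamma$ queries.*

Taking $\alpha$ of order $\delta$ would cost a factor $\delta^{-2}$. To avoid this, we run the parent on a slightly perturbed child. With constant probability, undoing the perturbation raises the recommended value by more than the simulation error. One simulation with $\alpha$ of order $L^{-1/2}$ then recovers a constant fraction of the parent's advantage, and $O(L)$ repetitions suffice. The proofs are in Appendices A and B.

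## 5 Counterexamples

A classical weighing design [18] turns $O(m)$ aggregate queries into one private query per child, with noise variance $O(\sigma^2/m)$. It is natural to guess that Theorem 1 remains true with private queries at that noise level. It does not.

**Theorem 3 (Polynomial Savings Outside Theorem 1).** *Let $q\ge112$ be a prime power and let $m=q^2$. Each statement below holds for some i.i.d. children on at most $q+2$ points.*

**(a) Noisy private queries.** *The children satisfy Assumptions 1 and 2. For some $r_0\ge q^{-3/2}$, a parent with $2m$ aggregate queries at $\sigma=1$ attains child regret at most $r_0/8$. A private algorithm with noise variance $1/m$ needs cost $\Omega(q)$ to attain regret $r_0/2$.*

**(b) Non-Gaussian children.** *The children lie in the unit RKHS ball of the identity kernel. A parent with $2m\lceil\log_2q\rceil$ noise-free aggregate queries attains regret zero. A private algorithm needs cost $\Omega(q)$ to attain regret $1/2$.*

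**(c) Integration.** *The children satisfy Assumptions 1 and 2. A parent with $2m$ noise-free aggregate queries determines $\sum_xf_s(x)$ for every $s$. A private algorithm needs cost $\Omega(q)$ to halve the prior mean squared error of this sum.*

Part (b) is the effect familiar from Mastermind [19]. We include it because the analysis in [1] uses both a GP prior and an RKHS norm bound. The norm bound alone does not give a direct sum. The proof is in Appendix C.

## 6 Conclusion

For independent Gaussian children on finite grids, no downward pathway saves more than a polylogarithmic factor over separate noise-free optimization. Against noisy private queries, a hierarchy can save a polynomial factor even beyond the gain from weighing designs.

The results have limitations. The lower bound is informative only when one child needs more than $CL^6$ queries, and we do not know whether any logarithmic overhead is necessary. We have not determined the optimal cost for every finite $m$ at positive noise. Nonadditive parents are not covered.

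## Appendix A: Compression of Gaussian Protocols

### A.1 Foundational Lemma

For a set of points $S$, let $\Pi$ be the orthogonal projector onto $\operatorname{span}u(S)$.

**Lemma 1 (Online Selection).** *Suppose nonnegative weights $w_x$ increase over time, starting from zero. There is a rule that adds at most $\sum_xw_x$ points to $S$ and ensures, after each increase, that*
$$\sum_xw_x\langle b,u(x)\rangle^2\le(1+\log N)\|b\|^2\quad\text{whenever }\Pi b=0.$$
*This remains true if other points are added to $S$ at arbitrary times.*

*Proof.* Let $U$ be the orthogonal complement of $\operatorname{span}u(S)$ within the span of all the $u(x)$. Let $\bar u(x)$ be the projection of $u(x)$ onto $U$. Define the operator $M(w)=\sum_xw_x\bar u(x)\bar u(x)^\top$ on $U$.

If $M'$ is the compression of a symmetric operator $M$ to the orthogonal complement of a unit vector $v$, then
$$\operatorname{tr}e^{M'}\le\operatorname{tr}e^M-v^\top e^Mv.\tag{1}$$
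Indeed, take an orthonormal eigenbasis $v_i$ of $M'$ and sum Jensen's inequality $e^{v_i^\top Mv_i}\le v_i^\top e^Mv_i$. In particular, enlarging $S$ never increases $\operatorname{tr}e^{M(w)}$.

Interpolate each increase linearly, and let $w^j$ be the weights when their total equals the integer $j$. We maintain $\operatorname{tr}e^{M(w^j)}\le N$. For $j=0$ this holds because $\dim U\le N$.

When the total reaches $j+1$, put $M_0=M(w^j)$ and $M_1=M(w^{j+1})$. Convexity of the trace exponential gives
$$\operatorname{tr}e^{M_1}\le\operatorname{tr}e^{M_0}+\operatorname{tr}\big(e^{M_1}(M_1-M_0)\big)\le N+\max_x\bar u(x)^\top e^{M_1}\bar u(x).$$
If $U\ne\{0\}$, add a maximizer $x$ to $S$. Since $0<\|\bar u(x)\|\le1$, inequality (1) with $v=\bar u(x)/\|\bar u(x)\|$ restores the invariant.

Thus $M(w^j)\preceq(\log N)I$. The weight added since the last integer contributes at most $I$. ∎

### A.2 The Simulator

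Set
$$\eta^2=\frac{\alpha^2}{8\log_2(2N)\log(4N/\beta)}.$$
The set $S$ consists of the queried points, so the simulator knows $\Pi\theta$.

> **Algorithm 1.** Start with $S=\emptyset$, $c=0$ and $B=I$. Draw the protocol's seed. Raise every $w_x$ to $1/N$ and query the points selected by Lemma 1. In round $t$:
>
> 1. Obtain $a_t$ from the protocol. Define $h=(I-\Pi)B^\top a_t$ and $b=h/\sqrt{1+\|h\|^2}$.
> 2. While some $x$ has $\langle b,u(x)\rangle^2>\eta^2$, query it and recompute $h$ and $b$. Call the final vectors $h_t$ and $b_t$.
> 3. Draw an independent $z_t\sim\mathcal N(0,1)$ and respond with
> $$y_t=\langle a_t,c+B\Pi\theta\rangle+\sqrt{1+\|h_t\|^2}\,z_t.\tag{2}$$
> 4. Update $c\leftarrow c+z_tBb_t$, and then $B\leftarrow B(I-b_tb_t^\top)^{1/2}$.
> 5. Multiply every $w_x$ by $1+\langle b_t,u(x)\rangle^2/\eta^2$. Query the points selected by Lemma 1, and every unqueried $x$ with $w_x\ge1$.

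Write $c_t,B_t$ for the values after round $t$, and let $H$ be the number of rounds. Each $B_t$ is invertible because $\|b_t\|<1$. Define $\vartheta=c_H+B_H\theta$. The simulator does not need to know this vector.

### A.3 Proof of Theorem 2

**Part 1: Exactness.** We compare the simulation with an ideal experiment. In it, $\vartheta$ and the $\xi_t$ are independent standard Gaussians, and the true protocol is run. Alongside it, Algorithm 1 is run with $\theta$ replaced by the current value of
$$\theta_t=B_t^{-1}(\vartheta-c_t),$$
and with $z_t$ obtained by solving (2). The *view* consists of the seed, the query answers and the $z_t$ seen so far.

We claim that, at all times, $\Pi\theta_t$ is determined by the recorded answers and
$$\theta_t\mid\text{view}\sim\mathcal N(\Pi\theta_t,\ I-\Pi).\tag{3}$$
This holds initially and is preserved by a query. At a response, put $\rho_t=\sqrt{1-\|b_t\|^2}$. Since $\vartheta=c_{t-1}+B_{t-1}\theta_{t-1}$, equation (2) and Step 4 give
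$$z_t=\langle b_t,\theta_{t-1}\rangle+\rho_t\xi_t,\qquad \theta_t=(I-b_tb_t^\top)^{-1/2}(\theta_{t-1}-z_tb_t).\tag{4}$$
Because $\Pi b_t=0$, the variable $z_t$ is standard normal given the earlier view. Given also $z_t$, the vector $\theta_{t-1}$ is Gaussian with mean $\Pi\theta_{t-1}+z_tb_t$ and covariance $I-\Pi-b_tb_t^\top$. The second formula in (4) now gives $\Pi\theta_t=\Pi\theta_{t-1}$ and restores (3).

Each new entry of the view therefore has the same conditional law in both experiments. At the end, $\theta_H$ has the same conditional law as $\theta$. So (view, $\theta_H$) and (view, $\theta$) are equal in distribution. This proves Part 1, and we may prove the other parts in the ideal experiment.

**Part 2: Accuracy.** By Step 2, every multiplier in Step 5 lies in $[1,2]$. Once $w_x\ge1$, the point $x$ is queried and its later multipliers equal one. Hence $w_x\le2$ throughout. Since $1+y\ge2^y$ on $[0,1]$,
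$$\sum_t\langle b_t,u(x)\rangle^2\le\eta^2\log_2(2N)\quad\text{for every }x.\tag{5}$$

The update (4) changes only the coordinate along $b_t$. If that coordinate was $p$, it becomes $\rho_tp-\|b_t\|\xi_t$, while $z_t=\|b_t\|p+\rho_t\xi_t$. Its decrease is
$$(1-\rho_t)p+\|b_t\|\xi_t=\frac{\|b_t\|}{1+\rho_t}(z_t+\xi_t).$$
Summing over rounds gives
$$\langle\vartheta-\theta_H,u(x)\rangle=\sum_t\frac{\langle b_t,u(x)\rangle}{1+\rho_t}z_t+\sum_t\frac{\langle b_t,u(x)\rangle}{1+\rho_t}\xi_t.$$

The first sum is a martingale for the view. The second is a martingale for the filtration generated by the seed, $\vartheta$ and the noises. In each filtration the coefficients are predictable and the increments are conditionally Gaussian. By (5) and the exponential martingale bound, each sum exceeds $\alpha/2$ in absolute value with probability at most
$$2\exp\Big(-\frac{\alpha^2}{8\eta^2\log_2(2N)}\Big)=\frac{\beta}{2N}.$$
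A union bound over both sums and all $x$ proves Part 2.

**Part 3: Number of queries.** Let $\Sigma=B(I-\Pi)B^\top$. A query decreases $\Sigma$ in the positive semidefinite order. Step 4 replaces it by
$$\Sigma'=\Sigma-\frac{\Sigma a_ta_t^\top\Sigma}{1+a_t^\top\Sigma a_t}.$$
This map is monotone, because $v^\top\Sigma'v=\min_{\tau\in\mathbb R}\{(v-\tau a_t)^\top\Sigma(v-\tau a_t)+\tau^2\}$. By induction and the Sherman–Morrison formula, round $t$ therefore starts with $\Sigma\preceq(I+\sum_{i<t}a_ia_i^\top)^{-1}$. As $\|h\|^2=a_t^\top\Sigma a_t$, we obtain
$$\log(1+\|h\|^2)\le\gamma_t:=\log\Big(1+a_t^\top\Big(I+\sum_{i<t}a_ia_i^\top\Big)^{-1}a_t\Big),\qquad\sum_t\gamma_t=\Gamma.$$

A query in Step 2 lowers $\|h\|^2$ by at least $\langle h,u(x)\rangle^2>\eta^2(1+\|h\|^2)$. It thus lowers $\log(1+\|h\|^2)$ by at least $\eta^2$. So Step 2 makes at most $\Gamma/\eta^2$ queries in total.

Also $\|b_t\|^2\le\log(1+\|h_t\|^2)\le\gamma_t$. By Lemma 1, round $t$ adds at most $(1+\log N)\gamma_t/\eta^2$ to the total weight. The final total is therefore at most $1+(1+\log N)\Gamma/\eta^2$. This bounds both the number of points selected by Lemma 1 and the number with $w_x\ge1$. Altogether there are at most $2+(3+2\log N)\Gamma/\eta^2$ queries. ∎

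## Appendix B: The Direct-Sum Theorem

### B.1 Setup and Notation

Write $f_s(x)=\mu_s(x)+\langle\theta_s,\phi_s(x)\rangle$, where the $\theta_s\in\mathbb R^N$ are independent standard Gaussians and $\|\phi_s(x)\|\le1$. Regard observation noise as part of the parent's seed. Up to known constants, the parent then makes exact measurements $\langle v_t,(\theta_1,\dots,\theta_m)\rangle$. After it stops, set $v_t=0$.

For a subspace $\mathcal V\subseteq\mathbb R^{mN}$, let $\tau_s(\mathcal V)$ be the trace on $\mathcal V$ of the quadratic form $v\mapsto\|v_s\|^2$, where $v_s$ is the $s$-th block. Then $\sum_s\tau_s(\mathcal V)=\dim\mathcal V$. Take $\mathcal V=\operatorname{span}\{v_t\}$ and define
$$n_s=\mathbb E\,\tau_s(\mathcal V),\qquad\text{so that}\quad\sum_sn_s\le T.$$

Fix $s$ and abbreviate $f_s,\theta_s,\phi_s$ to $f,\theta,\phi$. Let $V^*=\mathbb Ef(\hat x_s)$ be the value the parent achieves. Set
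$$p=\Pr(\mathcal N(0,1)\ge2),\qquad\beta=\frac{p^2\delta^2}{256\log(2N)},\qquad\ell=\sqrt{2\log(N/\beta)},\qquad\lambda=\ell^{-2}.$$
Note that $1<\ell^2\le CL$.

### B.2 Foundational Lemmas

**Lemma 2 (Shrinking a Block).** *If the linear map $D$ acts as a contraction on block $s$ and as the identity on the other blocks, then $\tau_s(D\mathcal V)\le\tau_s(\mathcal V)$.*

*Proof.* Whenever $Dv\ne0$, we have $\|(Dv)_s\|^2/\|Dv\|^2\le\|v_s\|^2/\|v\|^2$. Every $i$-dimensional subspace of $D\mathcal V$ is the image of an $i$-dimensional subspace of $\mathcal V$. By the Courant–Fischer theorem, the $i$-th largest eigenvalue of the form on $D\mathcal V$ is at most the corresponding eigenvalue on $\mathcal V$. Sum over $i$. ∎

The *value* of a private algorithm is the expected maximum of its final posterior mean.

**Lemma 3 (One Stage).** *A private algorithm of value $V$ can be extended, at additional cost at most $CL^5(n_s+1)$, to one of value*
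$$V'\ge V+p(V^*-V)-p\delta/2.$$

*Proof.* Condition on the history of the private algorithm. Let $\Pi_0$ project onto the span of its measurement vectors. Let $E=\ker\Pi_0$, with projector $P_E$. Then $\Pi_0\theta$ is known and $P_E\theta$ is standard Gaussian on $E$.

Let $x_0$ maximize the posterior mean $\bar\mu$. Write
$$P_E(\phi(x)-\phi(x_0))=d(x)u(x),$$
where $d(x)\in[0,2]$ is the norm of the left side and $u(x)$ is a unit vector, or zero if $d(x)=0$. For $v\in E$ define
$$G_v(x)=\bar\mu(x)-\bar\mu(x_0)+d(x)\langle v,u(x)\rangle.$$
Thus $G_{P_E\theta}(x)=f(x)-f(x_0)$, and one private query reveals $\langle P_E\theta,u(x)\rangle$.

We record a truncation bound. For standard Gaussian $v$, Jensen's inequality and $\mathbb Ee^{\langle v,u(x)\rangle^2/4}\le\sqrt2$ give $\mathbb E\max_x\langle v,u(x)\rangle^2\le4\log(2N)$. Since $\bar\mu(x)\le\bar\mu(x_0)$, Cauchy–Schwarz shows that every event $\mathcal B$ of probability at most $\beta$ satisfies
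$$\mathbb E\big[\mathbf 1_{\mathcal B}\max_xG_v(x)_+\big]\le4\sqrt{\beta\log(2N)}=p\delta/4.\tag{6}$$

**Step 1: A virtual hierarchy.** Take independent standard Gaussians $\vartheta,\zeta\in E$ and put
$$\chi=\sqrt{1-\lambda}\,\vartheta+\sqrt\lambda\,\zeta.$$
Consider a run of the parent with a fresh seed, fresh other children $\theta_{-s}$, and parameter $\Pi_0\theta+\chi$ for child $s$. Call its recommendation for that child $\hat x$.

Given the history, $\Pi_0\theta+\chi$ has the same law as $\theta$. After averaging over histories, this is therefore an ordinary run of the parent. Under that averaging,
$$\mathbb E\,G_\chi(\hat x)=V^*-V,\qquad\mathbb E\,\tau_s(\mathcal V)=n_s.\tag{7}$$

**Step 2: The run is a Gaussian protocol for $\vartheta$.** Put $Dv=(\sqrt\lambda P_Ev_s,\ v_{-s})$ and $\kappa=\sqrt{(1-\lambda)/\lambda}$. Up to a known constant, the parent's $t$-th measurement is
$$\big\langle Dv_t,\ (\kappa\vartheta+\zeta,\ \theta_{-s})\big\rangle.$$
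Apply Gram–Schmidt to the vectors $Dv_t$, obtaining orthogonal vectors $e_t$ that are unit or zero. The measurements can be computed sequentially from
$$y_t=\langle\kappa e_{t,s},\vartheta\rangle+\xi_t,\qquad\xi_t=\langle e_t,(\zeta,\theta_{-s})\rangle.$$
When $e_t=0$, use a fresh standard normal for $\xi_t$. Given the seed, $\vartheta$ and the earlier noises, $e_t$ is determined and is orthogonal to its predecessors. Hence $\xi_t$ is conditionally standard normal.

This is a Gaussian protocol with $a_t=\kappa e_{t,s}$, and $\hat x$ is a function of its transcript. By Lemma 2,
$$\Gamma\le\sum_t\|a_t\|^2=\kappa^2\tau_s(D\mathcal V)\le\ell^2\tau_s(\mathcal V).\tag{8}$$

**Step 3: A margin for the simulation error.** The vector $\chi'=\sqrt\lambda\,\vartheta-\sqrt{1-\lambda}\,\zeta$ is standard Gaussian and independent of $(\chi,\hat x)$. Moreover, $\vartheta=\sqrt{1-\lambda}\,\chi+\sqrt\lambda\,\chi'$.

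Suppose $\langle\chi,u(\hat x)\rangle\le\ell$ and $\langle\chi',u(\hat x)\rangle\ge2$. Since $1-\sqrt{1-\lambda}\le\lambda$,
$$\langle\vartheta,u(\hat x)\rangle\ge\langle\chi,u(\hat x)\rangle-\lambda\ell+2\sqrt\lambda=\langle\chi,u(\hat x)\rangle+1/\ell.$$
The first condition fails with probability at most $Ne^{-\ell^2/2}=\beta$. If $G_\chi(\hat x)>0$, then $u(\hat x)$ is a unit vector, so the second condition has probability $p$ given $(\chi,\hat x)$. Using (6),
$$\mathbb E\big(G_\vartheta(\hat x)-d(\hat x)/\ell\big)_+\ge p\,\mathbb E\,G_\chi(\hat x)_+-p\delta/4.\tag{9}$$

**Step 4: The extension.** Run the simulator of Theorem 2 for this protocol on the real vector $P_E\theta$, with $\alpha=1/\ell$. Read $\hat x$ from the simulated transcript and query $f(\hat x)-f(x_0)$.

The left side of (9) depends only on the law of ($\vartheta$, transcript), which the simulation preserves. Outside an event of probability at most $\beta$,
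$$f(\hat x)-f(x_0)\ge G_\vartheta(\hat x)-d(\hat x)/\ell.$$
A second use of (6) gives
$$\mathbb E\big(f(\hat x)-f(x_0)\big)_+\ge p\,\mathbb E\,G_\chi(\hat x)-p\delta/2.$$

The extended algorithm can recommend the better of $\hat x$ and $x_0$. Averaging over histories and using (7) proves the bound on $V'$. By Theorem 2, (7) and (8), the additional cost is at most $3+C\ell^4\log^3(N/\beta)\,n_s\le CL^5(n_s+1)$. ∎

### B.3 Proof of Theorem 1

With no queries, the value is $V_0=\max_x\mu_s(x)$, and $V^*-V_0\le\sqrt{2\log N}$. After $K$ applications of Lemma 3,
$$V^*-V_K\le(1-p)^K\sqrt{2\log N}+\delta/2.$$
For some $K\le CL$ this is at most $\delta$. The resulting regret is $\mathbb E\max f-V_K\le r_s+\delta$, and the cost is at most $CL^6(n_s+1)$. ∎

### B.4 Proof of Corollary 1

For the lower bound, choose $s$ uniformly and run its private algorithm from Theorem 1. This has cost at most $CL^6(T/m+1)$ and regret at most $r+\delta$. For the noise-free upper bound, optimize the children in turn, using two aggregate queries for each private query.

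For the last claim, take a private algorithm with regret at most $r$ and cost $n$. Skip any query whose measurement vector lies in the span of earlier ones. At most $N$ queries remain.

We first check that this algorithm tolerates vanishing noise. Fix its seed. For each of the finitely many pairs (query sequence, recommendation), that pair occurs exactly when the answer vector of the sequence lies in a certain measurable set. The exact answer vector has a Gaussian density. By continuity of translations in $L^1$, small independent noise changes membership in that set with probability tending to zero. Dominated convergence then shows that the cost and regret converge to their noise-free values.

Now run one copy for each child, in synchronized rounds. If $m'$ copies are active, take a Sylvester–Hadamard matrix $W$ whose order $R$ is the least power of two exceeding $\max(m',\sqrt m)$. Assign each active child a distinct nonconstant row. In aggregate query $j$, place child $s$ at its first or second requested point according to whether $W_{sj}$ is $1$ or $-1$. Hold inactive children fixed.

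By orthogonality, $\frac2R\sum_jW_{sj}y_j$ is the requested difference plus Gaussian noise of variance $4\sigma^2/R$. Add independent noise to bring this variance to $4\sigma^2/\sqrt m$. As $m\to\infty$, the regret per child is at most $r+o(1)$ and the total cost is at most $2m(n+o(1))+2N\sqrt m$. Let $n\downarrow Q(r)$. ∎

## Appendix C: Construction of the Counterexamples

### C.1 Exact Credit Assignment

**Lemma 4.** *Let $q$ be a prime power and $m=q^2$. Let the $f_s$ be arbitrary functions vanishing at a known point $o$. Suppose each child names points $x_{s,i}$ for $i\in\mathbb F_q$, with repetitions allowed. Then $2m$ aggregate queries give every sum $\sum_if_s(x_{s,i})$, with error distributed as $\mathcal N(0,(q+1)\sigma^2)$.*

*Proof.* Identify the children with the points of the plane $\mathbb F_q^2$. In each query below, children not mentioned are placed at $o$.

- For each of the $q^2$ nonvertical lines $\Lambda$, of slope $i$, place every $s'\in\Lambda$ at $x_{s',i}$. Call the response $Y_\Lambda$.
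- For each child $s$, place every $s'\ne s$ that lies on a line of slope $i\in\mathbb F_q$ through $s$ at $x_{s',i}$. This is well defined because two points determine a line. Call the response $Y_s$.

In $\sum_{\Lambda\ni s}Y_\Lambda-Y_s$, the contribution of every child other than $s$ cancels. What remains is $\sum_if_s(x_{s,i})$ and $q+1$ independent noise terms. ∎

### C.2 Proof of Theorem 3

In all three parts, $f(o)=0$.

**Part (a).** The grid is $\{o,\star\}\cup\mathbb F_q$. Let $A^2=112/q$, and let $g$ and the $g_i$ be independent standard normals. Set
$$f(\star)=\frac{Ag}{q},\qquad f(i)=-M+\frac{Ag+g_i}{2},\qquad r_0=\mathbb Ef(\star)_+=\frac{A}{q\sqrt{2\pi}}.$$
All variances are at most one, and $r_0\ge q^{-3/2}$. Choose $M$ large enough that $\mathbb E\max_if(i)_+\le r_0/16$. Then $r_0\le\mathbb E\max f\le17r_0/16$.

By Lemma 4, the parent obtains a noisy value of $qM+\sum_if(i)$ for each child. Its signal-to-noise ratio for $g$ is
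$$\frac{q^2A^2}{q+4(q+1)}\ge16,$$
so its correlation with $g$ is at least $16/17$. Recommend $\star$ when this statistic is positive, and $o$ otherwise. The expected value is at least $16r_0/17$, so the regret is at most $r_0/8$.

Now consider a private algorithm of cost $n$ with noise variance $1/m=q^{-2}$. Whenever it touches a point $i$, also reveal $Ag+g_i$ exactly. Each query then supplies at most three new observations of the form $Ag+\mathcal N(0,1)$, with independent noises. The posterior mean $\bar g$ therefore satisfies
$$\mathbb E\bar g^2=1-\mathbb E\operatorname{Var}(g\mid\text{data})\le3A^2n.$$
Since $\mathbb E\bar g=0$, the expected value of the recommendation is at most
$$\frac Aq\,\mathbb E\bar g_++\frac{r_0}{16}\le\frac{A}{2q}\sqrt{3A^2n}+\frac{r_0}{16}.$$
Regret at most $r_0/2$ forces $A^2n=\Omega(1)$, that is, $n=\Omega(q)$.

**Part (b).** Let $f$ be the indicator of a uniformly random point of $\mathbb F_q$. Give the points binary labels of length $\lceil\log_2q\rceil$. One use of Lemma 4 per bit, padding with $o$, identifies the maximizer of every child.

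A private algorithm of cost $n$ makes more than $4n$ queries with probability at most $1/4$. Along the path of all-zero answers, its first $\lfloor4n\rfloor$ queries and its recommendation involve at most $8n+1$ points. Its success probability is thus at most $1/4+(8n+1)/q$. Regret at most $1/2$ requires $n=\Omega(q)$.

**Part (c).** Let the $f(i)$, $i\in\mathbb F_q$, be independent standard normals. Lemma 4 gives every child's sum exactly. A private algorithm of cost $n$ touches at most $2n$ points in expectation. Even if their values are revealed, the remaining values stay independent standard normals. Its mean squared error is therefore at least $q-2n$, compared with the prior value $q$. ∎
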